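# Nearly Exact Gaussian Process Posteriors from Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features replace a Gaussian process (GP) by a low-rank model, whose posterior differs from the true one and tends to be overconfident. We show that the same features can be used to sample from the posterior of the original GP. First, we give a randomized way of averaging i.i.d. vectors whose error is Gaussian with a prescribed covariance, up to an exponentially small total variation distance. Second, we build from it a sampler that sees the kernel only through unbiased features, real or complex. For polynomial, exponential and Gaussian kernels on $N$ inputs in any dimension, and data from the model, it uses $O((1+s)\log^5(N/\epsilon))$ features per draw, where $s$ is the effective dimension. The draw is within total variation $\epsilon$ of the exact posterior predictive distribution, jointly over all test inputs. A similar bound holds for arbitrary fixed data. Third, we show that every black-box sampler needs $\Omega(s)$ features, and that the usual random feature sampler can need $\Omega(s^{3/2}+s/\epsilon)$.

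## 1 Introduction

Gaussian processes are valued for their posterior distributions, but exact inference on $N$ points takes at least quadratic time with standard methods. Random features (Rahimi and Recht, 2007) avoid this cost by replacing the kernel with an average of $D$ rank-one kernels. For dot product kernels, the features are polynomial sketches (Kar and Karnick, 2012; Pham and Pagh, 2013; Ahle et al., 2020).

Wacker, Kanagawa and Filippone (2024) computed the variances of several such sketches and reduced them using complex weights; see also Sharma et al. (2026). In their experiments, they assess a sketch by the divergence between the approximate and exact GP posteriors. They also observe that approximate posterior variances can collapse. A related failure of Fourier features is known as *variance starvation* (Wang et al., 2018; Wilson et al., 2020). This raises the question of how many features are needed to reproduce the posterior itself.

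The known answers are polynomial in the accuracy. Let $s$ be the effective dimension of the kernel matrix. Suitable features give a spectral approximation of relative error $\epsilon$ with about $s/\epsilon^2$ features (Avron et al., 2017; Ahle et al., 2020). Closeness of joint distributions is more demanding, since errors accumulate over directions. The total variation bound of Stephenson et al. (2022) for prior samples asks for about $N^2/\epsilon^2$ Fourier features. Debiasing methods correct the expectation of a function of a matrix (Potapczynski et al., 2021; Niu et al., 2025; Chang and Kuchibhotla, 2026), but do not control the law of a sample.

Other approaches reach high accuracy under other restrictions. Krylov methods need products with the full kernel matrix (Chow and Saad, 2014). Guarantees for inducing points need the whole tail of the spectrum to be small (Burt et al., 2020), which a small $s$ does not imply.

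We show that, up to logarithmic factors, the number of features needed for a constant-factor approximation of the kernel suffices for nearly exact posterior sampling. A posterior sample is supposed to be random. We shape the randomness of the features so that it becomes part of the randomness of the sample. Our contributions are as follows.

**Gaussianized averages.** From i.i.d. vectors with unknown mean $\mu$, we produce a draw that is exponentially close in law to $\mathcal N(\mu,\rho^2I)$ (Theorem 1). The sample size depends on the operator norm of the second moment matrix and only linearly on the length of the vectors. In our application this gives about $s$ features, whereas an accurate estimate of $\mu$ would take about $s^2$.

**A nearly exact posterior sampler.** We give a sampler for any unbiased feature distribution (Theorem 3). For data from the model, its feature count is a moment of the features' leverage times a polylogarithm of $N/\epsilon$. After one ordinary random feature fit, a draw costs about $N$ times the feature count.

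**Dot product kernels.** For these kernels and the Gaussian kernel, the feature count is nearly linear in $s$ (Corollaries 5 and 6). To our knowledge, this is the first sampler for polynomial kernels whose time is nearly linear in $N$ and polynomial in $s$, the dimension, the degree and $\log(1/\epsilon)$.

**Lower bounds.** The feature count is optimal up to logarithmic factors among samplers that see only features, and the usual sampler does not attain it (Proposition 7 and Theorem 8).

Section 2 fixes the setting. Section 3 introduces Gaussianized averages and Section 4 the sampler. Section 5 treats dot product kernels, and Section 6 gives the lower bounds. Longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. For a random scalar, vector or matrix, $\|Z\|_{L^q}:=(\mathbb E\|Z\|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change between occurrences. Arithmetic and scalar random draws have unit cost.

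For positive definite $\Sigma,\Sigma'$, Pinsker's inequality and Devroye et al. (2018, Theorem 1.1) give

$$
\mathrm{TV}\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)\le \tfrac12\|\Sigma^{-1/2}(m-m')\|+\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F. \tag{1}
$$

### 2.2 Gaussian Process Posteriors

Let $x_1,\dots,x_N\in\mathbb R^d$ be the training and test inputs together. Subscripts $t$ and $*$ select the training and test blocks. Let $K$ be the kernel matrix, let $\Lambda=\mathrm{diag}(\sigma_i^2)\succ0$ contain the noise variances, and put $A:=K+\Lambda$. Given training outputs $y$, our target is the posterior predictive distribution

$$
\mathcal P_y:=\mathcal N\big(A_{*t}A_{tt}^{-1}y,\ A_{**}-A_{*t}A_{tt}^{-1}A_{t*}\big).
$$

Define

$$
s:=\operatorname{tr}(KA^{-1}),\qquad \alpha:=A_{tt}^{-1}y,\qquad R:=\alpha^\top K_{tt}\alpha .
$$

Here $s$ is the *effective dimension* and $R$ is the squared RKHS norm of the posterior mean. Under the model $y\sim\mathcal N(0,A_{tt})$, we have $\mathbb E R=\operatorname{tr}(K_{tt}A_{tt}^{-1})\le s$.

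Each test input adds at most one to $s$, whatever its noise variance. The test noise may therefore be taken arbitrarily small when latent values are wanted.

### 2.3 Random Features

A *feature* is a random vector $\phi=(\phi(x_i))_{i\le N}\in\mathbb R^N$ with $\mathbb E[\phi\phi^\top]=K$. A complex feature with $\mathbb E[\phi\bar\phi^\top]=K$ gives the real feature $\operatorname{Re}\phi\pm\operatorname{Im}\phi$, with an independent uniform sign. It thus suffices to treat real features.

We describe the feature distribution by

$$
L_q:=\|\phi^\top A^{-1}\phi\|_{L^q},\qquad H_q:=\sup_{u^\top Ku>0}\frac{\|(u^\top\phi)^2\|_{L^q}}{u^\top Ku}.
$$

The first is a moment of the ridge leverage, and $L_1=s$. The second measures the tails of the feature. Minkowski's inequality gives $L_q\le H_qs$.

The *usual sampler* forms $\hat K=D^{-1}\sum_{j\le D}\phi_j\phi_j^\top$ from independent features and draws from the posterior with $\hat K$ in place of $K$. Its prior draw at $x$ has fourth cumulant $3\mathbb V[\hat k(x,x)]$. The kernel variance studied by Wacker et al. (2024) therefore also measures how far this draw is from being Gaussian.

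## 3 Gaussianized Averages

This section does not involve kernels. Given independent copies of a random vector $X\in\mathbb R^N$ with unknown mean $\mu$, we want one draw from $\mathcal N(\mu,\rho^2I)$. Section 3.1 describes the construction and Section 3.2 bounds its error.

### 3.1 Construction

Let $J$ be Poisson with mean $D$. The Poisson estimator (Wagner, 1987; Beskos et al., 2006) gives an unbiased estimate of the desired characteristic function:

$$
\mathbb E\Big[e^{-\rho^2\|\xi\|^2/2}\prod_{j=1}^J\Big(1+\frac{\mathrm i\,\xi^\top X_j}{D}\Big)\Big]=e^{\mathrm i\,\xi^\top\mu-\rho^2\|\xi\|^2/2}.
$$

The estimate inside the expectation is itself almost a characteristic function. To see this, fix a small $\theta>0$ and put $v_j:=X_j/(\theta D)$ and $S:=\sum_jv_jv_j^\top$. Moving a rank-one piece of the Gaussian into each factor, we can write the estimate as

$$
e^{-\xi^\top(\rho^2I-S)\xi/2}\prod_{j=1}^J\big(1+\mathrm i\theta\,\xi^\top v_j\big)e^{-(\xi^\top v_j)^2/2}.
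$$

The first factor is a Gaussian characteristic function whenever $S\preceq\rho^2I$. The function $(1+\mathrm i\theta\omega)e^{-\omega^2/2}$ is the Fourier transform of $(1+\theta c)\gamma(c)$, where $\gamma$ is the standard normal density. This signed density is negative only for $c<-1/\theta$, and clipping it gives the following procedure.

> **Algorithm 1: Gaussianized average** (parameters $D,\rho>0$ and $q\in\mathbb N$)
>
> 1. Draw $J\sim\mathrm{Poisson}(D)$ and copies $X_1,\dots,X_J$. Put $\theta=(2q)^{-1/2}$, $v_j=X_j/(\theta D)$ and $S=\sum_jv_jv_j^\top$.
> 2. For each $j$, draw $g_j\sim\mathcal N(0,1)$. Set $c_j=|g_j|$ with probability $(1+\min\{1,\theta|g_j|\})/2$, and $c_j=-|g_j|$ otherwise.
> 3. Draw $g\sim\mathcal N(0,I_N)$. Return $\sum_jc_jv_j+\rho\,\pi(S/\rho^2)g$, where $\pi$ is the Maclaurin polynomial of $\sqrt{1-x}$ of degree $2q$.

The matrix $S$ is never formed, since Step 3 needs only $2q$ products with it.

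### 3.2 Error Bound

The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose $\|\mathbb E[XX^\top]\|\le V$ and $\|X\|_{L^q}\le U$, and let*

$$
D\ge 32q\max\{V/\rho^2,\ U/\rho\}.
$$

*Then the output of Algorithm 1 is within total variation $7(N+D)e^{-q}$ of $\mathcal N(\mathbb EX,\rho^2I)$.*

**Comparison with earlier constructions.** Stochastic gradient samplers have long subtracted an estimate of the minibatch covariance from the injected noise (Ahn et al., 2012; Das et al., 2023). This corrects the second moment and leaves an error polynomial in $1/D$. The skewed coefficients $c_j$ correct all orders together. Clipping a signed kernel is a device from reductions between statistical models (Lou et al., 2024). Chen et al. (2026) obtain polylogarithmic dependence on accuracy for log-concave sampling with stochastic gradients, by rejection sampling under tail bounds on the norm of the gradient noise.

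What we need from Theorem 1 is that $D$ can be far below $\mathbb E\|X\|^2/\rho^2$. The ordinary sample mean may then be at a distance much larger than $\rho$ from $\mu$.

## 4 Posterior Sampling with Random Features

Section 4.1 uses Theorem 1 to multiply by the exact kernel matrix, up to Gaussian noise of known covariance. Section 4.2 arranges these noisy products so that their noise adds up to the posterior covariance. Section 4.3 states the main result.

### 4.1 Noisy Products with the Kernel Matrix

We begin with a random feature preconditioner (cf. Cutajar et al., 2016). Draw $D_0$ *pilot* features, form their estimate $\hat K$, and factor

$$
\Lambda+\hat K=TT^\top,\qquad T=\begin{pmatrix}T_{tt}&0\\T_{*t}&T_{**}\end{pmatrix}.
$$

Put $W:=T^{-1}AT^{-\top}$ and $y':=T_{tt}^{-1}y$. If $Y\sim\mathcal N(0,A)$, then $T^{-1}Y\sim\mathcal N(0,W)$ and its training block is $T_{tt}^{-1}Y_t$. Hence $T_{*t}y'+T_{**}w$ has law $\mathcal P_y$ when

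$$
w\sim\mathcal N\big(W_{*t}W_{tt}^{-1}y',\ W_{**}-W_{*t}W_{tt}^{-1}W_{t*}\big). \tag{2}
$$

The usual sampler corresponds to taking $w\sim\mathcal N(0,I)$.

For a fresh feature $\phi$, let $\psi:=T^{-1}\phi$. Then $W=T^{-1}\Lambda T^{-\top}+\mathbb E[\psi\psi^\top]$. Define

$$
\mathcal M(u):=T^{-1}\Lambda T^{-\top}u+\big(\text{output of Algorithm 1 for }X=\psi\,\psi^\top u\big).
$$

Every call uses new features, and its law approximates $\mathcal N(Wu,\rho^2I)$. Vectors indexed by the training inputs are padded with zeros before $\mathcal M$ is applied.

### 4.2 The Sampler

Matheron's rule turns a prior draw into a posterior draw by a linear solve (see Wilson et al., 2020). Our solve is noisy, so we remove the corresponding covariance from the prior in advance. Let

$$
\Sigma:=\begin{pmatrix}(1-\rho^2/2)W_{tt}&W_{t*}\\W_{*t}&W_{**}-\rho^2I\end{pmatrix}.
$$

**Proposition 2.** *Suppose $\Sigma\succeq0$, and draw successively*

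$$
z\sim\mathcal N(0,\Sigma),\qquad \bar b\sim\mathcal N\big(W_{tt}^{-1}(y'-z_t),\tfrac{\rho^2}{2}W_{tt}^{-1}\big),\qquad w\sim\mathcal N(z_*+W_{*t}\bar b,\rho^2I).
$$

*Then $w$ has the law (2).*

*Proof.* The vector $w$ is Gaussian with the required mean. With $\Omega:=W_{*t}W_{tt}^{-1}W_{t*}$, its covariance is

$$
(W_{**}-\rho^2I)-2\Omega+(1-\rho^2/2)\Omega+(\rho^2/2)\Omega+\rho^2I=W_{**}-\Omega.\qquad\blacksquare
$$

It remains to produce $z$ and $\bar b$. A noisy product with $\Sigma$ takes two independent calls:

$$
\mathcal M_\Sigma(u)_t:=\mathcal M\big((1-\rho^2/2)u_t,\,u_*\big)_t,\qquad \mathcal M_\Sigma(u)_*:=\mathcal M(u)_*-\rho^2u_* .
$$

To draw $z$, we apply a power series in $2(\Sigma-I)$ to white noise, choosing the series to allow for the noise of the products. Set

$$
\rho^2:=\frac1{16q},\qquad h(x)=\sum_{k\ge0}h_kx^k:=\Big(1+\frac x2-4\rho^2\sum_{k=0}^{q-1}x^{2k}\Big)^{1/2}. \tag{3}
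$$

To draw $\bar b$, we run a noisy Richardson iteration and average its last two iterates. That this average has the right covariance is the exactness for Gaussian targets of the scheme of Leimkuhler and Matthews (2013).

> **Algorithm 2: Posterior sampler** (parameters $q,D_0,D$)
>
> *Set-up.* Draw the pilot features and compute $T$ and $y'$.
>
> *For each draw:*
>
> 1. Draw $g\sim\mathcal N(0,I_N)$ and set $u_q=h_qg$. For $k=q-1,\dots,0$, set $u_k=h_kg+2(\mathcal M_\Sigma(u_{k+1})-u_{k+1})$. Put $z=u_0$.
> 2. Set $b_0=0$. For $k=0,\dots,q$, set $b_{k+1}=b_k+y'-z_t-\mathcal M(b_k)_t$. Put $\bar b=(b_q+b_{q+1})/2$.
> 3. Put $w=z_*+\mathcal M(\bar b)_*$ and return $T_{*t}y'+T_{**}w$.

### 4.3 Accuracy and Cost

Let $\hat{\mathcal P}_y$ be the law of one draw, given $y$ and the pilot features. The proof of the following theorem is in Appendix B.

**Theorem 3 (Nearly exact posterior sampling).** *There are absolute constants $C_1,C_2$ with the following property. Let $0<\epsilon\le1/2$ and $B\ge1$, and let $q\ge C_1\log(NB/\epsilon)$ be an integer. Run Algorithm 2 with $D_0=\lceil C_2qB\rceil$ and $D=C_2q^3B$. Suppose that either*

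- *(a) $L_q\le B$, and $y\sim\mathcal N(0,A_{tt})$ is independent of the features; or*
- *(b) $y$ is an arbitrary fixed vector, and $H_q(1+s+R)\le B$.*

*Then*

$$
\mathbb E\,\mathrm{TV}(\hat{\mathcal P}_y,\mathcal P_y)\le\epsilon ,
$$

*where the expectation is over the pilot features, and also over $y$ in case (a). A draw uses $O(q^4B)$ features in expectation.*

The theorem assumes no spectral decay and no bound on the condition number of $A$.

**Time complexity.** The training block of $\Lambda+\hat K$ and its Schur complement are both diagonal plus a positive semidefinite matrix of rank at most $D_0$. Thin singular value decompositions therefore give $T$ in time $O(ND_0^2)$, the cost of an ordinary random feature fit. Afterwards $T$, $T^{-1}$ and their transposes can be applied in time $O(ND_0)$. A draw makes $3q+2$ calls to $\mathcal M$, each of expected cost $O(qND)$. Its expected cost is thus $O(q^5NB)$, plus the evaluation of the features.

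**Calibration.** Draws are independent given the pilot. Hence $n$ draws are jointly within $n\epsilon$ of $n$ independent exact posterior draws. For instance, in case (b), the range of the $n$ draws at a test input has expected posterior probability within $n\epsilon$ of $(n-1)/(n+1)$. This holds however far the test input is from the data, so the draws do not suffer from variance starvation.

**The role of fresh features.** The law $\hat{\mathcal P}_y$ averages over the features used within a draw, just as it averages over the Gaussian variables. These features must not be reused. At no point does the algorithm know $K$ or the posterior mean to accuracy $\epsilon$.

**Fourier features.** If $\phi(x)^2\le2k(x,x)$, then $L_q\le2\operatorname{tr}(\Lambda^{-1}K)$. If frequencies are drawn according to their ridge leverage (Avron et al., 2017), then $L_q=O(s)$. Case (a) applies to both.

## 5 Sampling with Dot Product Kernels

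We now bound $H_q$ for kernels of the form

$$
k(x,x')=\omega(x)\,\omega(x')\sum_{n\ge0}a_n(x^\top x')^n,\qquad a_n\ge0, \tag{4}
$$

where $\omega$ is a known real weight. The Gaussian kernel with length scale $l$ has $\omega(x)=e^{-\|x\|^2/(2l^2)}$ and $a_n=1/(n!\,l^{2n})$. As is usual for sketches, upper bounds on $s$ and $R$ are supplied to the algorithm, and we denote them by the same letters.

### 5.1 Real and Complex Polynomial Sketches

For $k(x,x')=(x^\top x')^p$, consider $\phi(x)=\prod_{i\le p}z_i^\top x$ with independent Rademacher or Gaussian vectors $z_i$, real or complex, as in Wacker et al. (2024).

A polynomial $Z$ of degree $p$ in independent Rademacher or Gaussian variables satisfies $\|Z\|_{L^{2q}}\le(2q-1)^{p/2}\|Z\|_{L^2}$ (O'Donnell, 2014, Chapters 9 and 11). Applying this to the real and imaginary parts gives $H_q\le2(2q)^p$ in all four cases. For fixed $p$, Theorem 3 therefore needs $O\big((1+s+R)\log^{p+4}(N(2+R)/\epsilon)\big)$ of these features.

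### 5.2 Kernels of Arbitrary Degree

To remove the degree from the feature count, we use Gaussian tensor-train projections (Rakhshan and Rabusseau, 2020), a sequential relative of the recursive sketch of Ahle et al. (2020). Suppose $a_n=0$ for $n>p$, where $p\ge1$, and put $r:=pq$.

Let $Z_n\in\mathbb R^{r\times rd}$ have independent $\mathcal N(0,1/r)$ entries and let $g_n\sim\mathcal N(0,I_r)$, all independent. Define

$$
\zeta_0(x):=e_1,\qquad \zeta_n(x):=Z_n(\zeta_{n-1}(x)\otimes x),\qquad \phi(x):=\omega(x)\sum_{n=0}^p\sqrt{a_n}\,g_n^\top\zeta_n(x). \tag{5}
$$

One feature costs $O(dp^3q^2)$ per input.

**Proposition 4.** *The feature (5) is unbiased and satisfies $H_q\le2eq$.*

*Proof.* Fix $u$ and $n\le p$. For $0\le j\le n$, let

$$
\Theta_j:=\sum_iu_i\,\omega(x_i)\,\zeta_j(x_i)\otimes x_i^{\otimes(n-j)}.
$$

Then $\Theta_j$ is $Z_j$ times a matrix reshaping of $\Theta_{j-1}$. Given $\Theta_{j-1}$, the singular value decomposition shows that $\|\Theta_j\|^2$ is $\|\Theta_{j-1}\|^2$ times a convex combination of $\chi_r^2/r$ variables. These have mean one and $q$-th moment $\prod_{i<q}(1+2i/r)\le e^{q^2/r}$. So $\|\Theta_n\|^2$ has mean $\|\Theta_0\|^2$ and $L^q$ norm at most $e\|\Theta_0\|^2$.

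Given all the $Z_j$, the variable $u^\top\phi$ is centered Gaussian. Its variance is the sum over $n$ of the corresponding terms $a_n\|\Theta_n\|^2$. This variance has mean $u^\top Ku$ and $L^q$ norm at most $e\,u^\top Ku$. Finally, a squared standard normal has $L^q$ norm at most $2q$. $\blacksquare$

Taking $B=2eq(1+s+R)$ in Theorem 3(b) gives the following.

**Corollary 5.** *Let $k$ be of the form (4) with degree $p$. Let the inputs and $y$ be arbitrary, and put $\ell:=\log(N(2+R)/\epsilon)$. One can sample from $\mathcal P_y$ to total variation $\epsilon$ with $O((1+s+R)\ell^5)$ features in expectation. The set-up factorization takes time $O(N(1+s+R)^2\ell^4)$, and a draw takes expected time $O(N(1+s+R)\,dp^3\ell^7)$.*

### 5.3 Infinite Expansions and the Gaussian Kernel

Let $k_p$ be the truncation of (4) at degree $p$, and put $\eta_p:=\sum_i(k-k_p)(x_i,x_i)/\sigma_i^2$.

**Corollary 6.** *Let $y\sim\mathcal N(0,A_{tt})$ and choose $p$ with $\eta_p\le\epsilon$. With the features (5) for $k_p$, Algorithm 2 achieves $\mathbb E\,\mathrm{TV}(\hat{\mathcal P}_y,\mathcal P_y)\le4\epsilon$ using $O((1+s)\log^5(N/\epsilon))$ features per draw in expectation.*

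*Proof.* Let $A_p:=K_p+\Lambda$. Since $K_p\preceq K$, the effective dimension of $K_p$ is at most $s$. By (1), the laws $\mathcal N(0,A)$ and $\mathcal N(0,A_p)$ are within $\frac32\operatorname{tr}(\Lambda^{-1}(K-K_p))=\frac32\eta_p$.

For a fixed pilot, $\mathbb E_y\mathrm{TV}(\hat{\mathcal P}_y,\mathcal P_y)$ is the distance between $\mathcal N(0,A)$ and the joint law of $y$ and the output. Replace $A$ by $A_p$ in the target and in the law of $y$, at a total cost of $3\eta_p$. Then apply Theorem 3(a) with $B=2eq(1+s)$. $\blacksquare$

For the Gaussian kernel, $(k-k_p)(x,x)$ is the probability that a Poisson variable of mean $\|x\|^2/l^2$ exceeds $p$. Hence $p=O\big(\max_i\|x_i\|^2/l^2+\log(2+\operatorname{tr}\Lambda^{-1}/\epsilon)\big)$ suffices. The radius of the data enters the cost of each feature, while the number of features is still governed by $s$.

## 6 Lower Bounds

We first compare with the usual sampler and then with arbitrary samplers. Both results are proved in Appendix C.

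### 6.1 The Usual Sampler

For a fair comparison, we let the usual sampler use fresh features for each draw and average its law over them. Take the linear kernel with $\Lambda=I$, no training data, and test inputs $e_1,\dots,e_N$. Let $\phi=\sqrt N e_i$ with $i$ uniform. Then $L_q=s=N/2$ for every $q$, so Algorithm 2 needs $O(s\log^4(s/\epsilon))$ features.

**Proposition 7.** *In this example, let $N\ge6$ and $\epsilon\le1/100$. If the usual sampler with $D$ features is within total variation $\epsilon$ of the target, then $D\ge\max\{s^{3/2},s/\epsilon\}/100$.*

### 6.2 Arbitrary Samplers

A *black-box sampler* receives $\Lambda$, $y$ and $D$ independent features, but not $K$. The next bounds hold even for exactly Gaussian features, for which $H_q\le2q$.

**Theorem 8.** *Let $\Lambda=I$, let there be one test input, and let $\phi\sim\mathcal N(0,K)$. Consider all $K$ with unit diagonal and $\frac12I\preceq K\preceq\frac32I$, so that $N/3\le s\le3N/5$.*

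- *(a) If a black-box sampler has expected total variation error at most $10^{-3}$ for every such $K$ when $y\sim\mathcal N(0,A_{tt})$, then $D\ge(N-1)/30$.*
- *(b) Let $N=2$ and $y=2\sqrt R$ with $R\ge4$. If a black-box sampler has error at most $1/20$ for every such $K$, then $D\ge R/20$.*

Thus neither $s$ nor $R$ can be removed from Theorem 3.

## 7 Conclusion

The error of a random feature approximation need not pass into the posterior. After Gaussianization it has a known law and can be counted toward the posterior covariance. About $s$ features per draw then suffice for sampling to high accuracy, and no black-box method can use substantially fewer. The choice of feature distribution affects the cost through $L_q$ and $H_q$, while the distribution being sampled stays the same.

The results are theoretical. We have not optimized the constants or the logarithmic factors, and we report no experiments. The test inputs must be fixed before a draw, and an upper bound $B$ must be supplied. Two open problems are to produce whole sample paths that can be evaluated later, and to use the dependent features of TensorSRHT to speed up each product.

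## Appendix A. Proofs for Section 3

We use two inequalities of Tropp (2012) for independent symmetric $N\times N$ matrices $Y_j$ with $\|Y_j\|\le\lambda$.

- **Chernoff.** If $Y_j\succeq0$, $\|\sum\mathbb EY_j\|\le m$ and $x\ge em$, then $\Pr(\|\sum Y_j\|\ge x)\le N(em/x)^{x/\lambda}$.
- **Bernstein.** If $\mathbb EY_j=0$ and $\|\sum\mathbb EY_j^2\|\le v$, then $\Pr(\|\sum Y_j\|\ge x)\le2N\exp(-x^2/(2v+2\lambda x/3))$.

### A.1 Proof of Theorem 1

**Truncation.** Replace $X$ by $X\mathbf 1\{\|X\|\le eU\}$. By Markov's inequality, this changes some sample with probability at most $De^{-q}$. It moves the mean by at most $U^q/(eU)^{q-1}=Ue^{1-q}$, which by (1) moves the target by at most $De^{-q}$. It does not increase $\mathbb E[XX^\top]$.

At a cost of $2De^{-q}$, we may therefore assume $\|X\|\le eU$. We write $\mu$ for the mean of the truncated vector.

**Discretization.** For an integer $n>D$, consider $n$ slots, each active independently with probability $D/n$. Put $v_k=X_k/(\theta D)$ for an active slot and $v_k=0$ otherwise, and let $S_k:=\sum_{j\le k}v_jv_j^\top$. The number of active slots tends to $\mathrm{Poisson}(D)$ in total variation. It suffices to analyze this version as $n\to\infty$.

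The assumption on $D$ gives

$$
\|v_k\|^2\le\frac{2qe^2U^2}{D^2}\le\frac{\rho^2}{64q},\qquad \|\mathbb ES_n\|\le\frac{2qV}{D}\le\frac{\rho^2}{16}.
$$

By the Chernoff inequality, the event $\mathcal E:=\{\|S_n\|\le\rho^2/2\}$ fails with probability at most $N(e/8)^{32q}\le Ne^{-q}$.

**An approximate martingale of densities.** Let $\tau$ be the first $k$ with $\|S_k\|>\rho^2/2$, and put $\tau=n$ if there is none. For $k\le\tau$ we have $S_k\prec\rho^2I$. We can therefore let $\nu_k$ be the density of

$$
\mathcal N\Big(\sum_{j\le k}c_jv_j+\big(1-\tfrac kn\big)\mu,\ \ \rho^2I-S_k\Big).
$$

Note that $\nu_0$ is the target. Condition on the first $k$ slots and their coefficients, with $k<\tau$. Then $\nu_k$ has some mean $m$ and some covariance $Q\succeq\rho^2I/2$.

The coefficient $c_{k+1}$ has density $(1+\mathrm{clip}(\theta c))\gamma(c)$, where the clipping is to $[-1,1]$. Its $L^1$ distance from $(1+\theta c)\gamma(c)$ is

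$$
\int(\theta|c|-1)_+\gamma(c)\,dc\le2\theta\gamma(1/\theta)\le e^{-q}.
$$

For every possible value $v$ of $v_{k+1}$, comparing Fourier transforms gives the identity of densities

$$
\int\mathcal N(m+cv,\ Q-vv^\top)\,(1+\theta c)\gamma(c)\,dc=\nu_k-\theta\,v^\top\nabla\nu_k .
$$

The right side is affine in $v$, and $\mathbb E[\theta v_{k+1}]=\mu/n$. Clipping matters only when the slot is active. So the conditional expectation of $\nu_{k+1}$, translated by $\mu/n$, is within $(D/n)e^{-q}$ in $L^1$ of $\nu_k-\mu^\top\nabla\nu_k/n$.

By Taylor's formula, the latter function differs in $L^1$ from $\nu_k$ translated by $\mu/n$ by at most

$$
\frac{\|\partial_\mu^2\nu_k\|_1}{2n^2}\le\frac{\mu^\top Q^{-1}\mu}{n^2}\le\frac{2\|\mu\|^2}{n^2\rho^2}.
$$

Now sum the increments in $\mathbb E\nu_\tau-\nu_0=\sum_{k<n}\mathbb E[\mathbf 1\{k<\tau\}(\nu_{k+1}-\nu_k)]$ to obtain

$$
\|\mathbb E\nu_\tau-\nu_0\|_1\le De^{-q}+\frac{2\|\mu\|^2}{n\rho^2}.
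$$

**Comparison with the output.** The function $\nu_\tau$ is always a probability density. On $\mathcal E$ it equals $\nu_n$, which would be the conditional density of the output if $\pi$ were the exact square root.

On $[0,1/2]$ we have $0\le\pi(x)-\sqrt{1-x}\le4^{-q}$ and $\pi(x)\le1$. Hence $|\pi(x)^2/(1-x)-1|\le4^{1-q}$, and by (1) the use of $\pi$ costs at most $6\sqrt N4^{-q}$. Adding the errors and letting $n\to\infty$ gives a total of at most $3De^{-q}+7Ne^{-q}$. $\blacksquare$

## Appendix B. Proofs for Section 4

We prove Theorem 3. We choose $C_2$ large first, and then $C_1$. In both cases of the theorem, $L_q\le B$.

### B.1 The Pilot

**Lemma 9.** *Let $Y\succeq0$ be a random matrix of size at most $N$, with $\mathbb EY\preceq I$ and $\|Y\|_{L^q}\le B$. The average of $D_0$ independent copies is within $1/50$ of $\mathbb EY$ in operator norm, except with probability $(D_0+2N)e^{-q}$.*

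*Proof.* Let $Y':=Y\mathbf 1\{\|Y\|\le eB\}$. Truncation changes some copy with probability at most $D_0e^{-q}$, and changes the mean by at most $Be^{1-q}\le1/100$. Both $\|Y'-\mathbb EY'\|$ and $\|\mathbb E(Y'-\mathbb EY')^2\|$ are at most $eB$. By Bernstein's inequality, the truncated average deviates from its mean by more than $1/100$ with probability at most $2Ne^{-D_0/(CB)}\le2Ne^{-q}$. $\blacksquare$

Apply the lemma to $A^{-1/2}\phi\phi^\top A^{-1/2}$. The eigenvalues of $W$ are the reciprocals of those of $A^{-1/2}(\Lambda+\hat K)A^{-1/2}$. In case (b), also apply it to $(\alpha^\top\phi_t)^2/R$; if $R=0$, then $\alpha^\top\phi_t=0$ almost surely. Except with probability $2(D_0+2N)e^{-q}$, we obtain

$$
\|W-I\|\le\tfrac1{16},\qquad\text{and in case (b)}\quad\alpha^\top\hat K_{tt}\alpha\le2R. \tag{6}
$$

Fix such a pilot from now on. Then $\mathbb E[\psi\psi^\top]\preceq2I$ and $\|\psi\|_{L^{2q}}^2\le2B$. Put

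$$
G:=2(\Sigma-I),\qquad M:=I-W_{tt},\qquad \alpha':=W_{tt}^{-1}y'=T_{tt}^\top\alpha .
$$

Since $\|\Sigma-W\|\le\rho^2\le1/16$, we have $\|G\|\le1/4$. Also $\|M\|\le1/16$.

In case (b) we need two more facts:

$$
\mathbb E(\psi_t^\top\alpha')^2=R,\qquad \|M\alpha'\|\le3\sqrt R. \tag{7}
$$

The first holds because $\psi_t^\top\alpha'=\phi_t^\top\alpha$. For the second, write $M\alpha'=T_{tt}^{-1}(\hat K_{tt}-K_{tt})\alpha$. From $\hat K_{tt}\preceq T_{tt}T_{tt}^\top$ we get $\|T_{tt}^{-1}\hat K_{tt}\alpha\|^2\le\alpha^\top\hat K_{tt}\alpha\le2R$. From $K_{tt}\preceq2T_{tt}T_{tt}^\top$ we get $\|T_{tt}^{-1}K_{tt}\alpha\|^2\le2R$.

### B.2 The Ideal Run

In the *ideal run*, every call $\mathcal M(u)$ returns $Wu+\rho\xi$ with a fresh $\xi\sim\mathcal N(0,I)$.

**Step 1.** The absolute values of the coefficients of $h^2-1$ sum to at most $3/4$. The binomial series then gives $\sum_k|h_k|\le2-\sqrt{1-3/4}=3/2$. The recursion yields

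$$
u_k=\sum_{j=k}^qh_jG^{j-k}g+2\rho\sum_{j=k}^{q-1}G^{j-k}\xi_j, \tag{8}
$$

with independent standard normal vectors $\xi_j$. Thus $z$ is centered Gaussian with covariance

$$
\Big(\sum_{j\le q}h_jG^j\Big)^2+4\rho^2\sum_{j<q}G^{2j}.
$$

With the full series $h(G)$ in the first term, this would equal $I+G/2=\Sigma$, by (3). The truncation changes it by at most $5\cdot4^{-q}$ in norm. Since $\Sigma\succeq\frac78I$, the law of $z$ is within $C\sqrt N4^{-q}$ of $\mathcal N(0,\Sigma)$.

**Step 2.** Let $b^\circ:=W_{tt}^{-1}(y'-z_t)$. The recursion gives

$$
b_k=(I-M^k)b^\circ+n_k,\qquad n_0=0,\qquad n_{k+1}=Mn_k-\rho\xi'_k, \tag{9}
$$

with fresh standard normal vectors $\xi'_k$. Given $y$ and $z$, the vector $\bar b$ is Gaussian with mean $b^\circ-\frac12(I+M)M^qb^\circ$ and covariance

$$
\frac{\rho^2}{4}\Big[(I+M)^2\sum_{k<q}M^{2k}+I\Big]=\frac{\rho^2}{2}W_{tt}^{-1}\Big[I-\tfrac12(I+M)M^{2q}\Big].
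$$

By (1), its distance from the conditional law in Proposition 2 is at most $C(\sqrt N16^{-q}+\|M^qb^\circ\|/\rho)$. In case (a), $\mathbb E\|M^qb^\circ\|\le C16^{-q}\sqrt N$. In case (b), it is at most $C16^{-q}(\sqrt N+\sqrt R)$ by (7), and $R\le B$.

Step 3 agrees exactly with Proposition 2. Therefore the ideal output has expected distance at most $Cq(N+B)e^{-q}$ from $\mathcal P_y$.

### B.3 The Error of One Call

By (8) and (9), every vector $u$ passed to $\mathcal M$ in the ideal run is Gaussian with covariance at most $CI$. In case (a), this includes the randomness of $y'\sim\mathcal N(0,W_{tt})$, and the mean $u^0$ of $u$ is zero.

In case (b), $u^0$ is zero, or $(I-M^k)\alpha'$, or an average of two such vectors. By (7), $\mathbb E(\psi^\top u^0)^2\le CR$. Since $\psi^\top u^0$ is linear in $\phi$, it follows that

$$
\|\psi^\top u^0\|_{L^{2q}}^2\le CH_qR\le CB.
$$

For the centered part, Gaussian moments give

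$$
\mathbb E_u\mathbb E_\psi|\psi^\top(u-u^0)|^{2q}\le(Cq)^q\,\mathbb E\|\psi\|^{2q}\le(CqB)^q .
$$

Apply Markov's inequality over $u$. With $\beta^2:=CqB$ for a suitable constant $C$, and except with probability $e^{-q}$, the query $u$ satisfies

$$
\|\psi^\top u\|_{L^{2q}}\le\beta\qquad\text{and}\qquad\|\psi\|_{L^{2q}}\le\beta,
$$

where the moments are over $\psi$ alone.

Fix such a $u$ and let $X=\psi\psi^\top u$. The Cauchy–Schwarz inequality gives $\|X\|_{L^q}\le\beta^2$. The event $|\psi^\top u|>e\beta$ has probability at most $e^{-2q}$. Splitting on this event, we get

$$
\|\mathbb E[XX^\top]\|\le2e^2\beta^2+\|X\|_{L^4}^2\,e^{-q}\le2e^2\beta^2+\beta^4e^{-q}\le16\beta^2 .
$$

Here we used $q\ge4$ and $\beta^2e^{-q}\le1$, which hold for large $C_1$.

Since $\rho^{-2}=16q$, Theorem 1 applies once $D\ge2^{13}q^2\beta^2$. This holds for large $C_2$. Hence the law of $\mathcal M(u)$ is within $7(N+D)e^{-q}$ of $\mathcal N(Wu,\rho^2I)$.

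### B.4 Proof of Theorem 3

Couple the real and ideal runs call by call, using a maximal coupling for as long as they agree. This is possible because each call uses fresh features and only its output is retained. The probability that the runs first disagree at a given call is at most the expected error of that call under the ideal law of its query. By Appendix B.3, this is at most $e^{-q}+7(N+D)e^{-q}$.

Sum over the $3q+2$ calls, and add the error of the ideal run and the failure probability of (6). The total is at most $C'q^4(N+B)e^{-q}$, where $C'$ depends only on $C_2$. This is at most $\epsilon$ for large $C_1$. The expected number of features in a draw is $(3q+2)D=O(q^4B)$. $\blacksquare$

## Appendix C. Proofs for Section 6

### C.1 Proof of Proposition 7

Let $n_i$ count the features that select coordinate $i$. Given these counts, the output coordinates $Y_i$ are independent with laws $\mathcal N(0,1+Nn_i/D)$. Put $x:=s/D$ and $\delta:=(1-e^{-x})/N$. For $i\ne j$,

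$$
\mathbb E\cos Y_i=e^{-1/2}(1-\delta)^D,\qquad \operatorname{Cov}(\cos Y_i,\cos Y_j)=e^{-1}\big[(1-2\delta)^D-(1-\delta)^{2D}\big]\le0 .
$$

We use the elementary bounds $\log(1-\delta)\ge-\delta-\delta^2$ and $(1-e^{-x})/x\le1-\min\{1,x\}/3$. They give

$$
D\log(1-\delta)\ge-\frac12+\Big(\frac16-\frac1{2N}\Big)\min\{1,x\}\ge-\frac12+\frac{\min\{1,x\}}{12}.
$$

Under the target $\mathcal N(0,2I)$, the mean of $\cos Y_i$ is $e^{-1}$. The two means therefore differ by $\Delta\ge\min\{1,x\}/33$.

A single coordinate gives $\epsilon\ge\Delta/2$. As $\epsilon\le1/100$, this forces $x<1$ and $D\ge s/(66\epsilon)$.

The sum $\sum_i\cos Y_i$ has variance at most $N$ under both laws. Chebyshev's inequality at the midpoint of its two means gives $\epsilon\ge1-8/(N\Delta^2)$. Thus $N\Delta^2\le16$, and $D\ge s\sqrt N/132\ge s^{3/2}/100$. $\blacksquare$

### C.2 Proof of Theorem 8

**(a)** Let $n=N-1$, and take $K_{tt}=I$ and $K_{**}=1$. Let $K_{t*}=\kappa$ have independent uniform entries $\pm1/(2\sqrt n)$. Then $y\sim\mathcal N(0,2I)$ is independent of $\kappa$ and of the features. Let $\bar\kappa$ be the conditional mean of $\kappa$ given the features.

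One feature has Kullback–Leibler divergence $-\frac12\log\frac34\le\frac14$ from $\mathcal N(0,I)$. So the mutual information between $\kappa$ and the features is at most $D/4$. By independence of the signs and Pinsker's inequality for each sign, it is at least $2n\,\mathbb E\|\bar\kappa\|^2$.

The output $Y_*$ is conditionally independent of $\kappa$ given $y$ and the features. Hence

$$
\mathbb E[\operatorname{sign}(Y_*)\,\kappa^\top y]=\mathbb E[\operatorname{sign}(Y_*)\,\bar\kappa^\top y]\le\big(2\,\mathbb E\|\bar\kappa\|^2\big)^{1/2}\le\tfrac12\sqrt{D/n}.
$$

Under the exact law, $Y_*$ has variance $2$ and has covariance $1/4$ with $\kappa^\top y$. The left side would then equal $1/(4\sqrt\pi)>0.141$. By Cauchy–Schwarz and $\mathbb E(\kappa^\top y)^2=1/2$, an expected error of $10^{-3}$ changes this value by at most $\sqrt{2\cdot10^{-3}}<0.045$. Therefore $\frac12\sqrt{D/n}\ge0.096$, which gives $D\ge n/30$.

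**(b)** Compare the off-diagonal entries $\kappa=0$ and $\kappa=R^{-1/2}$. In both cases $\alpha^\top K_{tt}\alpha=R$. The targets are $\mathcal N(0,2)$ and $\mathcal N(1,2-\kappa^2/2)$. The event $\{Y_*>1/2\}$ shows that they are more than $0.27$ apart, so the two output laws must be at least $0.17$ apart.

The divergence between the two feature laws is $-\frac12\log(1-\kappa^2)\le1/R$. Pinsker's inequality gives $0.17\le\sqrt{D/(2R)}$, and so $D\ge R/20$. $\blacksquare$
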